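\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\tS}{\widetilde\Sigma}

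\title{Conditional Normal Scores: Efficient Correlation Estimation in Gaussian Copula Models with Arbitrary Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the latent correlation matrix $\Sigma$ of a high-dimensional Gaussian copula can be estimated when the margins are unknown and arbitrary: continuous, binary, ordinal, censored or zero-inflated, and different for each variable. Let $M$ be the covariance of the conditional mean of the latent vector given one observation, and let $\Gamma=\Sigma M^{-1}\Sigma$. For every well-conditioned $\Sigma$, the Fisher information agrees with that of $N(0,\Gamma)$ in all but a vanishing fraction of directions, and the local minimax Frobenius risk is $(1+o(1))(\tr\Gamma)^2/n$. A rank-based estimator, computable in polynomial time, attains this risk. The only growth conditions are $p\to\infty$ and $p/n\to0$, so there may be far fewer observations than parameters. No sparsity, and no condition on the eigenvectors, is imposed. A Bernstein--von Mises theorem shows that shrinking this estimator is asymptotically Bayes optimal under every log-concave prior. We also give a lower bound for all pairwise estimators, including polychoric and Kendall-based ones. Their risk can exceed the optimum by an arbitrarily large factor.
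\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian copula model describes $p$ observed variables as monotone transformations of a latent vector $y\sim N(0,\Sigma)$. When the transformations are strictly increasing \citep{liu}, not knowing them costs almost nothing. The normal scores of the ranks approximate the latent sample, and their correlation is semiparametrically efficient \citep{kw}. Karamikabir and Arashi \citep{ka} build on this in high dimensions. Their estimator, MENS, applies nonlinear shrinkage \citep{lw} to the normal-scores covariance, with the aim of being both free of the margins and efficient.

We ask what efficiency means, and whether it can be attained, when the margins are not required to be continuous.

\subsection{The problem: ties in financial data}

Default indicators are binary and credit ratings are ordinal. Returns on illiquid assets have an atom at zero, and price limits censor returns. The best known financial use of the Gaussian copula concerns defaults \citep{li}. In all these cases some transformations are constant on intervals. An observation then locates $y$ only within a box, and no scoring rule recovers it.

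The likelihood of one observation is now a $p$-dimensional Gaussian integral. The Fisher information is a matrix with about $p^2/2$ rows and no closed form. Standard methods avoid both by estimating each correlation from its own pair of columns. This gives the right rate. It leaves open what the best accuracy is, and how much is lost by ignoring the other $p-2$ columns.

\subsection{Why the scores must be conditional}

The usual treatment of a tie replaces $y_j$ by a multiple of $\E[y_j\mid x_j]$. But the other coordinates also help to locate $y_j$ within its interval. This suggests the \emph{conditional normal score} $m=\E[y\mid x]$. We show that the sample covariance of a linear transform of $m$ is, to first order, the efficient statistic.

The difficulty is that $m$ depends on $\Sigma$. A preliminary estimate has Frobenius error of order $p/\sqrt n$, which diverges when $n\ll p^2$. In that range the log-likelihood of even one observation changes by an unbounded amount between the truth and the estimate, so the usual Taylor argument fails. We use two facts instead. The higher cumulants of a Gaussian law restricted to a box are small in most directions. The error of the preliminary estimate is a sum of many small independent matrices, each spread over all directions.

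\subsection{Contributions}

Write $M=\Cov(m)$ and $\Gamma=\Sigma M^{-1}\Sigma$. We prove three theorems. Each holds for every correlation matrix with spectrum in a fixed compact subset of $(0,\infty)$ and every collection of nondegenerate margins.

First, the Fisher information is asymptotically a Kronecker square, namely the information of $N(0,\Gamma)$. Thus one $p\times p$ matrix summarizes the cost of all the ties.

Second, and this is the main result, the local minimax Frobenius risk is asymptotic to
\begin{equation}\label{eq:main}
(\tr\Gamma)^2/n
\end{equation}
whenever $p\to\infty$ and $p/n\to0$. A single rank-based polynomial-time estimator attains it. Every pairwise estimator has local maximal risk at least $(1+o(1))(\sum_j\theta_j^{-1})^2/n$, where $\theta_j=\Var\E[y_j\mid x_j]$.

Third, under any log-concave prior the exact posterior is close to the posterior of a Gaussian denoising problem centered at this estimator. The estimator is therefore an asymptotically sufficient input for shrinkage under these priors.

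\subsection{Related work and organization}

Efficiency in Gaussian copula models with continuous margins and fixed $p$ is treated in \citep{kw,hnw,svw}. For continuous margins and growing $p$, normal-score correlations are compared with their Gaussian oracle in \citep{ns}. With ties, the standard estimators are the tetrachoric and polychoric correlations \citep{olsson} and transforms of Kendall's $\tau$ \citep{fan,yoon}. Operator-norm rates for sign data are in \citep{dmr}. These high-dimensional results give rates and not constants. Methods that use the whole observation include \citep{cg,hoff,zu}. General likelihood theory in growing dimension \citep{portnoy,ghosal} needs many more observations than parameters, hence at least $n\gg p^2$ here. We know of no earlier result that identifies or attains the efficiency bound with ties when $p$ grows.

That an entrywise channel can act like Gaussian noise is known for low-rank matrix models \citep{lkz}. Related equivalences are studied for rotationally invariant matrices in \citep{sw,he}. Here $\Sigma$ is deterministic, the channels differ between columns, and the equivalent noise $\Gamma-\Sigma$ is in general not diagonal.

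Several tools are borrowed. The estimator is a rescaled EM step \citep{dlr}, in the spirit of one-step estimation with sample splitting \citep{schick}. We use the missing-information identity \citep{louis}, iteration of the Poincar\'e inequality as in higher-order concentration \citep{aw}, the Gaussian splitting used for sign vectors in \citep{bk}, and the van Trees argument \citep{gl}. No theorem of \citep{ka} is used.

Section~\ref{sec:model} defines the model and the estimator. Section~\ref{sec:theory} contains the theorems and proofs. Section~\ref{sec:example} works out an example with default indicators, and Section~\ref{sec:conclusion} discusses what remains open.

\paragraph{Notation.}
The norms $\nF\cdot$, $\nop\cdot$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. We also write $\nF\cdot$ for the Hilbert--Schmidt norm of a tensor, or of a linear map on symmetric matrices. The inner product is $\langle A,B\rangle=\tr A^\top B$, and $W_2$ is the quadratic Wasserstein distance. The map $\clip_{[s,t]}$ moves each eigenvalue of a symmetric matrix to the nearest point of $[s,t]$. The standard normal distribution function and density are $\Phi$ and $\phi$.

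\section{The Conditional Normal Scores Estimator}\label{sec:model}

\begin{definition}\label{def:model}
A vector $x$ follows a Gaussian copula model with arbitrary margins if $x_j=f_j(y_j)$, where $y\sim N(0,\Sigma)$, $\Sigma$ is a correlation matrix, and each $f_j:\R\to\R$ is nondecreasing.
\end{definition}

Every univariate law arises in this way. The \emph{cell} of $y_j$ is the closure of $f_j^{-1}(x_j)$. It is an interval, possibly a point. The product of the $p$ cells is a box $\cB(x)$.

For a box $\cB$ and a positive definite matrix $P$, the \emph{box law} $\mu(P,\cB)$ has density proportional to $e^{-u^\top Pu/2}$ on $\cB$, with respect to Lebesgue measure on the nondegenerate sides. With $\Omega=\Sigma^{-1}$, the law of $y$ given $x$ is $\mu(\Omega,\cB(x))$. Put
\[
m=\E[y\mid x],\qquad V=\Cov(y\mid x),\qquad Q=\E[yy^\top\mid x]=mm^\top+V .
\]
Then $M=\E mm^\top$ and $\bar V=\E V$ satisfy $M+\bar V=\Sigma$. The score of one observation for $\Sigma$ is the conditional expectation of the Gaussian score,
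\begin{equation}\label{eq:score}
U=\tfrac12\Omega(Q-\Sigma)\Omega .
\end{equation}

\subsection{Assumptions}

Fix $0<a<1<b$ and $\delta\in(0,1)$.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=3em]
\item The observations $x_1,\dots,x_n$ are independent and follow Definition~\ref{def:model}.
\item $\Sigma$ belongs to the class $\mathcal C(a,b)$ of correlation matrices with spectrum in $[a,b]$.
\item No margin has an atom of mass greater than $1-\delta$.
\item $p\to\infty$ and $\gamma:=p/n\to0$.
\end{enumerate}
Both $\Sigma$ and the margins may change with $n$, so all limits are uniform over (A2) and (A3). The constants $c,C$ depend only on $a,b,\delta$. The target risk \eqref{eq:main} has order $p^2/n=\gamma p$.

\subsection{The oracle scores}

Lemma~\ref{lem:ind} below shows that $M\succeq c_0I$, where $c_0=a^2\delta/(2\pi b)$. Define
\[
L=\Sigma M^{-1},\qquad r=Lm,\qquad \Gamma=\Cov(r)=\Sigma M^{-1}\Sigma .
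\]

\begin{proposition}\label{prop:oracle}
We have $\E ry^\top=\Sigma$. Every centered square-integrable function $s$ of $x$ with $\E sy^\top=\Sigma$ satisfies $\Cov(s)=\Gamma+\Cov(s-r)$. In particular, with $\theta_j=\Var\E[y_j\mid x_j]$,
\[
p\le\tr\Gamma\le\sum_j\theta_j^{-1}.
\]
\end{proposition}

\begin{proof}
For any function $s$ of $x$ we have $\E sy^\top=\E sm^\top$. Hence $\E ry^\top=LM=\Sigma$. If $\E sy^\top=\Sigma$, then $\E sr^\top=\Sigma L^\top=\Gamma$, so $s-r$ is uncorrelated with $r$. For the upper bound take $s_j=\E[y_j\mid x_j]/\theta_j$. The lower bound follows from $M\preceq\Sigma$.
\end{proof}

Thus $r$ equals $y$ plus uncorrelated noise, and its noise covariance $\Gamma-\Sigma$ is the smallest possible. For continuous margins, $r=y$ and $\Gamma=\Sigma$.

\subsection{The estimator}

Split the observations into folds $0,1,2$ of size $n_0=n/3$, discarding at most two. Let $J=2\lceil\log p\rceil$, and let $C_0=C_0(a,b,\delta)$ be a sufficiently large constant.

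\paragraph{Algorithm 1 (conditional normal scores).}
\begin{enumerate}
\item \textbf{Bins, from fold 0.} For each column $j$ and $1\le k<J$, let $q_{jk}$ be the empirical $k/J$-quantile. Call the events $\{x_j<q_{jk}\}$ and $\{x_j\le q_{jk}\}$ \emph{cuts}. Retain those with empirical frequency in $[1/(2J),1-1/(2J)]$. Give each retained cut the threshold $\Phi^{-1}(\text{frequency})$.
\item \textbf{Pilot, from fold 1.} Dichotomize each column at the retained cut whose frequency in fold 0 is nearest to $1/2$. Form the matrix of tetrachoric correlations, with unit diagonal, using $0$ for any $2\times2$ table with an empty cell. Apply $\clip_{[a/2,2b]}$ to obtain $\tS$.
\item \textbf{Conditional scores, from fold 2.} The retained cuts place each $x_{ij}$ between two consecutive thresholds, possibly infinite. This defines a box $\widehat\cB_i$. Compute the mean $\widehat m_i$ and covariance $\widehat V_i$ of $\mu(\tS^{-1},\widehat\cB_i)$.
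\item \textbf{Update.} With $\avg$ the average over fold 2, set
\begin{gather*}
\widehat M=\clip_{[c_0,b]}(\avg\widehat m_i\widehat m_i^\top),\qquad
\widehat L=\tS\widehat M^{-1},\qquad
\widehat\Gamma=\tS\widehat M^{-1}\tS,\\
\hS^{(2)}=\tS+\widehat L\,\clip_{[-C_0\sqrt\gamma,\,C_0\sqrt\gamma]}\bigl\{\avg(\widehat m_i\widehat m_i^\top+\widehat V_i)-\tS\bigr\}\,\widehat L^\top .
\end{gather*}
\item \textbf{Average.} Repeat with the folds permuted cyclically. Return the average $\hS$ of the three results, and any one of the three matrices $\widehat\Gamma$.
\end{enumerate}

The estimator depends only on the ranks within columns, including ties. Its diagonal can be reset to one without increasing the Frobenius loss.

Only step 3 is computationally nontrivial. Box laws are log-concave, so their first two moments can be computed to accuracy $1/n$ in randomized polynomial time \citep{lv}. Errors of that size are absorbed by the remainder terms below.

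\section{Theoretical Results}\label{sec:theory}

We begin with lemmas on box laws and then prove the three theorems in turn.

\subsection{Required lemmas}

We use three standard facts. First, let $\mu$ have density $e^{-\psi}$ on a convex subset of an affine space, with $\psi-\lambda\|u\|^2/2$ convex. Then the Poincar\'e, transport and logarithmic Sobolev inequalities hold \citep{bgl}:
\begin{equation}\label{eq:lsi}
\Var_\mu g\le\frac1\lambda\int\|\nabla g\|^2d\mu,\qquad
\frac\lambda2W_2^2(\nu,\mu)\le\KL(\nu\|\mu)\le\frac1{2\lambda}\int\Bigl\|\nabla\log\frac{d\nu}{d\mu}\Bigr\|^2d\nu .
\end{equation}

Second, the sample second-moment matrix of $n$ independent copies of a sub-Gaussian vector in $\R^p$ has operator-norm error at most
\begin{equation}\label{eq:cov}
C\bigl(\sqrt{(p+t)/n}+(p+t)/n\bigr)
\end{equation}
with probability at least $1-2e^{-t}$ \citep[Ch.~4]{versh}. By Jensen's inequality $m$ is sub-Gaussian, and $\E e^{c\|m\|^2}\le e^p$.

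Third, Bessel's inequality states that for a random vector $\zeta$ and a random tensor $\eta$,
\begin{equation}\label{eq:bessel}
\nF{\E[\zeta\otimes\eta]}^2\le\nop{\E\zeta\zeta^\top}\,\E\nF\eta^2 .
\end{equation}

In all box laws below, the spectrum of $P$ lies in $[c,C]$.

\begin{lemma}\label{lem:cum}
Let $u$ follow a box law $\mu$, with covariance $V$ and cumulant tensors $\kappa_3,\kappa_4$. Put $e=u-\int u\,d\mu$. Then $\nop V\le C$ and $\nF{\kappa_3}^2+\nF{\kappa_4}^2\le Cp$. For every smooth $g$,
\begin{equation}\label{eq:dual}
\|\Cov_\mu(u,g)\|^2+\nF{\Cov_\mu(ee^\top,g)}^2\le C\int\|\nabla g\|^2d\mu .
\end{equation}
\end{lemma}

\begin{proof}
The Poincar\'e inequality gives $\nop V\le C$, and then $\Var(e^\top Ae)\le C\nF A^2$. The Cauchy--Schwarz inequality now gives \eqref{eq:dual}. Taking $g=e_j$ and summing over $j$ bounds $\kappa_3$.

For a symmetric 3-tensor $T$, let $g=T[e,e,e]-3\langle T[e],V\rangle$. Then $\partial_jg=3\langle T_j,ee^\top-V\rangle$, where $T_j$ is the $j$th slice. Hence $\Var g\le C\nF T^2$. Since $\Cov(e_j,g)=\langle(\kappa_4)_j,T\rangle$, each of the $p$ slices of $\kappa_4$ has norm at most $C$.
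\end{proof}

The second lemma describes how a box law responds to changes of the matrix and of the box.

\begin{lemma}\label{lem:stab}
Let $\mu=\mu(P,\cB)$ and $\mu'=\mu(P',\cB')$ have means $m,m'$ and covariances $V,V'$.
\begin{enumerate}[label=(\roman*)]
\item $\|m-m'\|+\nF{V-V'}\le CW_2(\mu,\mu')$.
\item Suppose the sides of $\cB$ and $\cB'$ agree outside a set $S$ of coordinates. For independent $u\sim\mu$ and $u'\sim\mu'$,
\[
W_2^2(\mu,\mu')\le C\,\E\bigl\{\|(P-P')u\|^2+\|u_S-u_S'\|^2\bigr\}.
\]
\item If $P=P'$ and the $j$th sides are at Hausdorff distance at most $d_j$, then $W_2(\mu,\mu')\le C\|d\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Under any coupling, $V-V'=\E(e-e')e^\top+\E e'(e-e')^\top$. Apply \eqref{eq:bessel}. The bound on the means is immediate.

(ii) Given $u_S$ and $u'_S$, the remaining coordinates have two laws on the same box. The gradient of their log-density ratio at $u_{S^c}$ has norm at most $\|(P-P')u\|+C\|u_S-u_S'\|$. Couple these two laws using \eqref{eq:lsi}.

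(iii) Replace the constraint on each side $I_j$ by the potential $g_j=\beta\operatorname{dist}(\cdot,I_j)^2$, and define $\tilde g_j$ likewise for $\cB'$. Then $g_j'(t)\ge\tilde g_j'(t')$ whenever $t-t'\ge d_j$, and the reverse inequality holds whenever $t-t'\le-d_j$. Run the two Langevin diffusions with the same Brownian motion. Let $w$ be their difference and $z_j=\operatorname{sgn}(w_j)(|w_j|-d_j)_+$. Since $\|w-z\|\le\|d\|$,
\[
\frac{d}{dt}\frac{\|z\|^2}2\le-z^\top Pw\le-c\|z\|^2+C\|z\|\,\|d\| .
\]
Hence $\limsup_{t\to\infty}\|w\|\le C\|d\|$, which bounds the distance between the stationary laws. These converge weakly to $\mu$ and $\mu'$ as $\beta\to\infty$.
\end{proof}

The third lemma concerns dichotomized data.

\begin{lemma}\label{lem:ind}
Let $\Phi(t_j)\in[\delta/4,1-\delta/4]$, and put $s_j=(\Phi(t_j)-\mathbf 1\{y_j\le t_j\})/\phi(t_j)$. Then $s$ is sub-Gaussian with constant $C$, and $\Var(s^\top As)\le C\nF A^2$. If $s$ is almost surely a function of $x$, then $M\succeq c_0I$. Under (A3) such thresholds exist.
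\end{lemma}

\begin{proof}
Write $y=\sqrt a\,z+y'$, with $z\sim N(0,I)$ independent of $y'$. Then $s=\bar s+w$, where $\bar s=\E[s\mid y']$ is a centered $C$-Lipschitz function of $y'$. Given $y'$, the $w_j$ are independent, centered and bounded, and their variances are $C$-Lipschitz functions of $y_j'$. Gaussian concentration and Hoeffding's inequality show that $s$ is sub-Gaussian.

The conditional variance of $s^\top As$, for symmetric $A$, is at most $C(\nF A^2+\|A\bar s\|^2)$. Its conditional mean is $\bar s^\top A\bar s+\sum_jA_{jj}\Var(w_j\mid y')$, whose squared gradient obeys the same bound. The Gaussian Poincar\'e inequality gives the variance bound.

Next, $\E sy^\top=\Sigma$. Let $K=\Cov(s)$. The Hermite expansion gives $K=\sum_{k\ge1}D_k\Sigma^{\circ k}D_k$, where the $D_k$ are diagonal and $\sum_kD_k^2=\operatorname{diag}K$. Schur's inequality gives $\nop{\Sigma^{\circ k}}\le b$. Since $\phi\ge\sqrt{2/\pi}\min(\Phi,1-\Phi)$, we get $\nop K\le2\pi b/\delta$. Comparing $m$ with the best linear predictor of $y$ from $s$ gives $M\succeq\Sigma K^{-1}\Sigma\succeq c_0I$.

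Finally, let $q$ be a median of $x_j$. By (A3), one of $\{x_j<q\}$ and $\{x_j>q\}$ has probability in $[\delta/2,1/2]$.
\end{proof}

The conditional covariance $V$ is a discontinuous function of $y$. The fourth lemma shows that it still concentrates in a weak sense.

\begin{lemma}\label{lem:reg}
As $p\to\infty$, the following hold uniformly over $\mathcal C(a,b)$ and over the margins.
\begin{enumerate}[label=(\roman*)]
\item $\sup_{\nF A\le1}\{\Var\langle A,V\rangle+\Var(m^\top Am)\}=o(p)$.
\item If $\nop{\Sigma-\Sigma'}\to0$, then $\nF{M(\Sigma)-M(\Sigma')}+\nF{\Gamma(\Sigma)-\Gamma(\Sigma')}=o(\sqrt p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$. Let $N(y)$ count the $j$ for which $y_j$ is within $\varepsilon^2$ of an endpoint of a cell of $f_j$ longer than $\varepsilon$. A unit interval contains at most $C/\varepsilon$ such endpoints, so $\E N\le C\varepsilon p$.

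For points $y,y'$, let $\mu,\mu'$ be the conditional laws on their boxes under $\Sigma,\Sigma'$. Put $D=\sum_j\int u_j^4d\mu$, and define $D'$ likewise. Under their respective models, $\E D=\E D'=3p$.

Suppose the cells of $y_j$ and $y_j'$ differ. Then each has an endpoint between $y_j$ and $y_j'$. If also $|y_j-y_j'|\le\varepsilon^2$ and $j$ is not counted by $N(y)$, both cells have length at most $\varepsilon$, so $|u_j-u_j'|\le3\varepsilon$. Apply Lemma~\ref{lem:stab}(ii), with the Cauchy--Schwarz inequality on the other coordinates whose cells differ:
\begin{equation}\label{eq:almostlip}
W_2^2(\mu,\mu')\le C\Bigl\{\nop{\Sigma-\Sigma'}^2\!\int\!\|u\|^2d\mu+\varepsilon^2p+\bigl[(N(y)+\varepsilon^{-4}\|y-y'\|^2)(D+D')\bigr]^{1/2}\Bigr\}.
\end{equation}

For (ii), take $y=\Sigma^{1/2}z$ and $y'=\Sigma'^{1/2}z$ with $z\sim N(0,I)$. The right side of \eqref{eq:almostlip} has mean at most $C\sqrt\varepsilon\,p+o(p)$. Use $M=\Sigma-\E V$, Lemma~\ref{lem:stab}(i) and $M\succeq c_0I$, and let $\varepsilon\to0$.

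For (i), take $\Sigma'=\Sigma$. The function $g(y)=\langle A,V\rangle/\sqrt p$ is bounded. Suppose its variance stays bounded below along a subsequence. Then for some fixed $\eta>0$ there are two sets, each of probability at least $\eta$, on which the values of $g$ are separated by $\eta$. By Markov's inequality, each keeps probability $\eta/2$ after we remove the points with $N>C\varepsilon p/\eta$ or $D>Cp/\eta$. By Gaussian concentration, the remaining sets contain points at a distance bounded independently of $p$. Then \eqref{eq:almostlip} gives $\eta^2\le C\sqrt\varepsilon/\eta+o(1)$, which is false for small $\varepsilon$.

Finally, $mm^\top=Q-V$ and $\Var\langle A,Q\rangle\le\Var(y^\top Ay)\le C$.
\end{proof}

The last lemma explains the clipping in Algorithm 1. It removes errors that are small only in nuclear norm.

\begin{lemma}\label{lem:clip}
Let $\Xi,R,T$ be symmetric, with the spectrum of $\Xi$ in $[s,t]$. Then
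\[
\nF{\clip_{[s,t]}(\Xi+R+T)-\Xi}^2\le\nF R^2+2(t-s)\|T\|_* .
\]
\end{lemma}

\begin{proof}
Call the difference $D$. Clipping is the Frobenius projection onto a convex set that contains $\Xi$. Hence $\nF D^2\le\langle R+T,D\rangle\le\frac12\nF R^2+\frac12\nF D^2+(t-s)\|T\|_*$.
\end{proof}

\subsection{Theorem 1: the Kronecker form of the information}

The Fisher information of one observation is the map $\mathcal I[\Delta]=\E[\langle U,\Delta\rangle U]$ on symmetric matrices. For an observation from $N(0,\Gamma)$ it is $\mathcal I_\Gamma[\Delta]=\frac12\Gamma^{-1}\Delta\Gamma^{-1}$.

\begin{theorem}[Equivalent Gaussian information]\label{thm:info}
Under (A1)--(A3), $\nF{\mathcal I-\mathcal I_\Gamma}^2=o(p^2)$ as $p\to\infty$. Thus, for every $\varepsilon>0$, all but $o(p^2)$ of the $p(p+1)/2$ eigenvalues of $\mathcal I_\Gamma^{-1}\mathcal I$ lie in $[1-\varepsilon,1+\varepsilon]$.
\end{theorem}

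Exceptional directions do occur. For sign data at $\Sigma=I$, diagonal perturbations carry no information.

We prove a version that also covers a misspecified precision matrix. For a small symmetric $B$, let $\mu_B=\mu(\Omega-B,\cB(x))$, with mean $m_B$ and covariance $V_B$. Here $x$ is still drawn under $\Sigma$. Lemma~\ref{lem:stab}(ii) gives
\begin{equation}\label{eq:shift}
W_2^2(\mu_B,\mu_0)\le C\nop B^2(p+\|m\|^2).
\end{equation}
Define
\[
G(B)=\E\bigl[mm_B^\top+m_Bm^\top+V_B\bigr],\qquad \cK[A]=\Sigma A\Sigma-MAM .
\]

\begin{lemma}\label{lem:deriv}
Uniformly over $\nop B\le1/(2b)$, the derivative of $G$ satisfies $\nF{G'(B)-\cK}\le Cp\nop B+o(p)$.
\end{lemma}

\begin{proof}
Differentiating an expectation under $\mu_B$ in the direction $A$ gives its covariance with $u^\top Au/2$. With $\kappa_3,\kappa_4$ the cumulants of $\mu_B$,
\[
\dot m_B=V_BAm_B+\tfrac12\kappa_3[A],\qquad
\dot V_B=V_BAV_B+\kappa_3[Am_B]+\tfrac12\kappa_4[A].
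\]
So $G'(B)$ is a fixed linear combination of five 4-tensors, up to permutation of indices. Three of them are small. By Lemma~\ref{lem:cum}, \eqref{eq:bessel} and \eqref{eq:shift},
\[
\nF{\E\kappa_4}+\nF{\E[m\otimes\kappa_3]}\le C\sqrt p,\qquad
\nF{\E[(m_B-m)\otimes\kappa_3]}\le Cp\nop B .
\]

The other two are $\E[V_B\otimes V_B]$ and $\E[m\otimes m_B\otimes V_B]$. Replacing $(m_B,V_B)$ by $(m,V)$ changes each by at most $Cp\nop B$. For the first this follows from $\nF{V_B}\le C\sqrt p$ and \eqref{eq:shift}. For the second, apply \eqref{eq:bessel} with $\zeta=m$ and $\eta=m_B\otimes V_B-m\otimes V$.

Now apply \eqref{eq:bessel} with $\eta=V$, and with $\zeta=V-\bar V$ or $\zeta=mm^\top-M$. Lemma~\ref{lem:reg}(i) gives
\[
\nF{\E[V\otimes V]-\bar V\otimes\bar V}^2+\nF{\E[mm^\top\otimes V]-M\otimes\bar V}^2\le o(p)\,\E\nF V^2=o(p^2).
\]
What remains of $G'(B)[A]$ is $MA\bar V+\bar VAM+\bar VA\bar V=\cK[A]$.
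\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
At $B=0$, $G'(0)[A]=\frac12\E\Cov(yy^\top,y^\top Ay\mid x)$. By the law of total covariance this equals $\Sigma A\Sigma-\frac12\Cov(Q,\langle A,Q\rangle)$. So the map $A\mapsto\frac12\Cov(Q,\langle A,Q\rangle)$ is within $o(p)$ of $A\mapsto MAM$. Substitute $A=\Omega\Delta\Omega$, and use \eqref{eq:score} and $\Omega M\Omega=\Gamma^{-1}$.
\end{proof}

\subsection{Theorem 2: efficiency and the exact minimax risk}

For $\rho>0$, let $\mathcal N_\rho$ be the set of correlation matrices within operator-norm distance $\rho$ of $\Sigma$. Call an estimator \emph{pairwise} if its $(j,k)$ entry depends only on columns $j$ and $k$.

\begin{theorem}[Efficiency]\label{thm:main}
Assume (A1)--(A4). In (ii) and (iii), let $\rho\to0$ and $\rho/\sqrt\gamma\to\infty$, with $\mathcal N_\rho\subset\mathcal C(a,b)$.
\begin{enumerate}[label=(\roman*)]
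\item \textbf{(Oracle expansion.)} Let $Z=n^{-1}\sum_i(r_ir_i^\top-\Gamma)$. Then
\[
\E\nF{\hS-\Sigma-Z}^2=o(p^2/n),\qquad \E\nop{\hS-\Sigma}^4\le C\gamma^2,\qquad \nF{\widehat\Gamma-\Gamma}=o_\Prob(\sqrt p).
\]
\item \textbf{(Exact local minimax risk.)} Let $A_1,A_2$ be $p\times p$ matrices whose singular values are bounded away from $0$ and $\infty$. Put $\tau_k=\tr(A_k\Gamma A_k^\top)$. Then
\begin{equation}\label{eq:minimax}
\inf_{\check\Sigma}\sup_{\Sigma'\in\mathcal N_\rho}\E_{\Sigma'}\nF{A_1(\check\Sigma-\Sigma')A_2^\top}^2=(1+o(1))\frac{\tau_1\tau_2}n .
\end{equation}
The infimum includes estimators that know the margins, and $\hS$ attains it asymptotically. The choice $A_1=A_2=I$ gives \eqref{eq:main}.
\item \textbf{(Pairwise estimators.)} Every pairwise $\check\Sigma$ satisfies
\[
\sup_{\Sigma'\in\mathcal N_\rho}\E_{\Sigma'}\nF{\check\Sigma-\Sigma'}^2\ge\frac{1+o(1)}n\Bigl(\sum_j\theta_j^{-1}\Bigr)^2 .
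\]
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first two handle the preparatory steps and are proved in Section~\ref{sec:deferred}. Let $\epsilon_j$ be the Kolmogorov distance between the law of $x_j$ and its empirical law in fold 0. Let $\mathcal E=\{\max_j\epsilon_j\le1/(4J)\}$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\Prob(\mathcal E^c)=o(n^{-2})$.

Given fold 0, the indicators of the retained cuts form a coarser model of the type in Definition~\ref{def:model}. We call it the \emph{binned} model.

\begin{lemma}\label{lem:bin}
On $\mathcal E$, for large $p$, the pilot cuts have probabilities in $[\delta/4,1-\delta/4]$. The estimated thresholds of column $j$ are within $CJ\epsilon_j$ of the true ones. If $\Gamma^\circ,r^\circ$ refer to the binned model, then $\nF{\Gamma^\circ-\Gamma}=o(\sqrt p)$ and $\E\nF{r^\circ r^{\circ\top}-rr^\top}^2=o(p^2)$, the expectation being conditional on fold 0.
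\end{lemma}

Let $s_1,\dots,s_{n_0}$ be the vectors of Lemma~\ref{lem:ind} for the pilot cuts in fold 1, with their true thresholds. Put $K=\Cov(s_1)$ and
\[
\xi_l=n_0^{-1}\,\Omega(s_ls_l^\top-K)\Omega,\qquad B_k=\sum_{l\le k}\xi_l,\qquad B=B_{n_0}.
\]

\begin{lemma}\label{lem:pilot}
Given fold 0 in $\mathcal E$, we have $\nF{\tS-\Sigma-\Sigma B\Sigma}=O_\Prob(\sqrt\gamma)$ and $\E\nop{\tS-\Sigma}^4\le C\gamma^2$.
\end{lemma}

Call a random symmetric matrix \emph{negligible} if it can be written as $R+T$, with $\nF R=o_\Prob(\sqrt{\gamma p})$ and $\|T\|_*=O_\Prob(\gamma p)$. The next lemma takes the place of the Taylor expansion in classical one-step theory.

\begin{lemma}[Linear response]\label{lem:linear}
Given fold 0 in $\mathcal E$, the matrix $G(B)-G(0)-\cK[B]$ is negligible.
\end{lemma}

\begin{proof}
We add the $\xi_l$ one at a time. By Lemma~\ref{lem:ind},
\begin{equation}\label{eq:xi}
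\E\xi_l=0,\qquad \nF{\xi_l}\le C\gamma,\qquad \Var\langle A,\xi_l\rangle\le Cn^{-2}\nF A^2 .
\end{equation}
Stop the process when $\nop{B_k}$ first exceeds $\gamma^{1/4}$. By \eqref{eq:cov} and Doob's inequality, this happens with probability $o(1)$.

Condition on the past at a time $k$ before stopping. Write $\xi=\xi_{k+1}$ and $s=s_{k+1}$. Let $x$ be the independent observation in the definition of $G$. Put $\mu=\mu_{B_k}$ and $\mu_+=\mu_{B_k+\xi}$, with means $m',m_+$ and covariances $V',V_+$. Define
\[
e=u-m',\qquad q=\tfrac12u^\top\xi u,\qquad w=\frac{d\mu_+}{d\mu}=\frac{e^q}{\int e^qd\mu},\qquad \sigma^2=\int\|\xi u\|^2d\mu .
\]
Let $|\cdot|_l$ denote the $L^l(\mu)$ norm.

\emph{The size of one step.} By Lemma~\ref{lem:stab}(ii), $W_2(\mu_{B_k+t\xi},\mu)\le C\sigma$ for $0\le t\le8$. Hence $\int\|\xi u\|^2d\mu_{B_k+t\xi}\le C\sigma^2$. By the Poincar\'e inequality, the second derivative of $t\mapsto\log\int e^{tq}d\mu$ is at most $C\sigma^2$ on this range. Therefore $|w|_8\le e^{C\sigma^2}$.

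Moments of a norm of a log-concave vector are comparable, so $|\xi u|_8\le C\sigma$. The Poincar\'e inequality applied to $g$ and $g^2$ gives $|g|_4\le C|\nabla g|_4$ for centered $g$. Since $\nabla w=w\,\xi u$,
\begin{equation}\label{eq:w}
|w-1|_4\le C\sigma e^{C\sigma^2}.
\end{equation}

For any fixed $C'$, any $l\le8$ and small $\gamma$, we claim that
\begin{equation}\label{eq:sigma}
\E_{x,\xi}\bigl[\sigma^le^{C'\sigma^2}\bigr]\le C\gamma^l .
\end{equation}
On $\{\|m\|^2\le C_1p\}$, \eqref{eq:shift} gives $\|m'\|^2\le Cp$. Then $\sigma^2\le C\gamma^2\{1+(s^\top\Omega m')^2/p\}$, and $s$ is sub-Gaussian and independent of $m'$. On the complement, $\sigma^2\le C\gamma^2\|m\|^2$. There the bound follows from $\E e^{c\|m\|^2}\le e^p$ once $C_1$ is large.

\emph{The remainder of one step.} We have the exact identities
\[
m_+-m'=\Cov_\mu(u,w),\qquad V_+-V'=\Cov_\mu(ee^\top,w)-(m_+-m')(m_+-m')^\top .
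\]
The derivatives in the direction $\xi$ are $\Cov_\mu(u,q)$ and $\Cov_\mu(ee^\top,q)$. Consequently
\begin{equation}\label{eq:step}
G(B_k+\xi)-G(B_k)=G'(B_k)[\xi]+\mathcal R(w-q)-T_k,
\end{equation}
where $T_k=\E_x(m_+-m')(m_+-m')^\top$ and
\[
\mathcal R(g)=\E_x\bigl[m\Cov_\mu(u,g)^\top+\Cov_\mu(u,g)m^\top+\Cov_\mu(ee^\top,g)\bigr].
\]
The map $\mathcal R$ is linear and does not depend on $\xi$. By \eqref{eq:bessel} and \eqref{eq:dual}, $\nF{\mathcal R(g)}^2\le C\,\E_x|\nabla g|_2^2$. Since $\nabla(w-q)=(w-1)\xi u$, \eqref{eq:w} and \eqref{eq:sigma} give
\[
\E_\xi\nF{\mathcal R(w-q)}^2\le C\gamma^4 .
\]

The mean of the remainder is much smaller than its typical size. By \eqref{eq:xi}, $\Cov_\xi(\xi u)\preceq Cn^{-2}\|u\|^2I$ for each fixed $u$. So \eqref{eq:bessel} gives
\[
\|\E_\xi[(w-1)\xi u]\|^2\le Cn^{-2}\|u\|^2\,\E_\xi(w-1)^2 .
\]
Integrate over $u$ and $x$, using $\E_x\int\|u\|^4d\mu\le Cp^2$, \eqref{eq:w} and \eqref{eq:sigma}. This yields
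\[
\nF{\E_\xi\mathcal R(w-q)}\le C\gamma\sqrt p/n .
\]
Also $\E_\xi\tr T_k\le C\,\E\sigma^2\le C\gamma^2$.

\emph{Summation.} Sum \eqref{eq:step} up to the stopping time. The terms $(G'(B_k)-\cK)[\xi_{k+1}]$ are martingale differences. By Lemma~\ref{lem:deriv} and \eqref{eq:xi}, their sum has mean square $n\cdot n^{-2}\cdot o(p^2)=o(\gamma p)$. The centered remainders are also martingale differences, and their sum has mean square at most $Cn\gamma^4=C\gamma^3p$. Their conditional means add up to norm at most $C\gamma\sqrt p$. Finally, $\E\|\sum_kT_k\|_*\le Cn\gamma^2=C\gamma p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i).} Condition on fold 0 in $\mathcal E$. In Stages A to C, the symbols $m,V,Q,M,L,G,\cK$ refer to the binned model. The earlier lemmas apply to it, and it has $M\succeq c_0I$ because it contains the pilot cuts.

\medskip\noindent\emph{Stage A: reduction to the perturbation $B$.}
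For $i$ in fold 2, let $\mu_{i,0}$ and $\mu_{i,B}$ be the laws $\mu_0$ and $\mu_B$ for $x_i$. Let $\widehat\mu_i=\mu(\tS^{-1},\widehat\cB_i)$. By \eqref{eq:shift} and \eqref{eq:cov},
\[
\avg W_2^2(\mu_{i,B},\mu_{i,0})=O_\Prob(\gamma p).
\]

Put $F=\tS^{-1}-(\Omega-B)$. Lemma~\ref{lem:pilot} and the resolvent identity give $\nop F=o_\Prob(1)$ and $\nF F=O_\Prob(\sqrt\gamma+\gamma\sqrt p)$. Use Lemma~\ref{lem:stab}(iii) to correct the box and Lemma~\ref{lem:stab}(ii) to correct the matrix:
\[
W_2^2(\widehat\mu_i,\mu_{i,B})\le C\Bigl\{J^2\sum_j\epsilon_j^2+\int\|Fu\|^2d\mu_{i,0}+\nop F^2\,W_2^2(\mu_{i,B},\mu_{i,0})\Bigr\}.
\]
Over the randomness of fold 0, the first term is $O_\Prob(J^2\gamma)$. Given folds 0 and 1, the second has mean $\tr F\Sigma F$. Hence
\begin{equation}\label{eq:close}
\avg W_2^2(\widehat\mu_i,\mu_{i,B})=o_\Prob(\gamma p).
\end{equation}

\medskip\noindent\emph{Stage B: expansion of the EM step.}
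Let $h_i=\widehat m_i-m_i$ and $M_n=\avg m_im_i^\top$. Then
\[
\widehat m_i\widehat m_i^\top+\widehat V_i=Q_i+\bigl\{m_ih_i^\top+h_im_i^\top+\widehat V_i-V_i\bigr\}+h_ih_i^\top .
\]
The average of the last term has nuclear norm $O_\Prob(\gamma p)$. The average of $Q_i$ is $\Sigma+M_n-M$, up to a Frobenius error $O_\Prob(\sqrt\gamma)$.

In the braces we may replace $(\widehat m_i,\widehat V_i)$ by the mean and covariance of $\mu_{i,B}$. By \eqref{eq:close}, \eqref{eq:bessel} and $\nop{M_n}=O_\Prob(1)$, this changes the average by $o_\Prob(\sqrt{\gamma p})$. Given $B$, the resulting terms are independent, with mean $G(B)-G(0)$ and mean square at most $Cp^2\nop B^2$. Their average is thus within $O_\Prob(\gamma\sqrt p)$ of its mean.

Apply Lemma~\ref{lem:linear}, and subtract $\tS$ using Lemma~\ref{lem:pilot}. We find that
\begin{equation}\label{eq:em}
\avg(\widehat m_i\widehat m_i^\top+\widehat V_i)-\tS=\Xi+\text{(negligible)},\qquad \Xi=M_n-M-MBM .
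\end{equation}

\medskip\noindent\emph{Stage C: clipping and rescaling.}
By \eqref{eq:cov}, we can choose $C_0$ so that $\nop\Xi\le C_0\sqrt\gamma$ with probability tending to one. By Lemma~\ref{lem:clip}, the clipped version of \eqref{eq:em} is then at squared Frobenius distance $o_\Prob(\gamma p)+O_\Prob(\gamma^{3/2}p)$ from $\Xi$.

Next, $\avg\widehat m_i\widehat m_i^\top-M$ is the sum of $\avg h_ih_i^\top$ and a matrix of Frobenius norm $O_\Prob(\sqrt{\gamma p})$. Lemma~\ref{lem:clip} gives $\nF{\widehat M-M}=o_\Prob(\sqrt p)$. Hence $\nF{\widehat L-L}$ and $\nF{\widehat\Gamma-\Gamma^\circ}$ are $o_\Prob(\sqrt p)$. Since $\widehat L$ is bounded and $\nop\Xi=O_\Prob(\sqrt\gamma)$,
\[
\nF{\hS^{(2)}-\tS-L\Xi L^\top}=o_\Prob(\sqrt{\gamma p}).
\]
Now $LM=\Sigma$, so $L\Xi L^\top=L(M_n-M)L^\top-\Sigma B\Sigma$. The second term cancels the pilot error, and we are left with
\[
\nF{\hS^{(2)}-\Sigma-\avg(r_i^\circ r_i^{\circ\top}-\Gamma^\circ)}=o_\Prob(\sqrt{\gamma p}).
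\]

\medskip\noindent\emph{Stage D: removing the bins.}
By Lemma~\ref{lem:bin}, replacing $(r_i^\circ,\Gamma^\circ)$ by $(r_i,\Gamma)$ changes this centered average by $o(p^2/n)$ in mean square. The same lemma gives the claim on $\widehat\Gamma$. Averaging over the three folds gives $\nF{\hS-\Sigma-Z}=o_\Prob(\sqrt{\gamma p})$.

By construction, $\nop{\hS^{(2)}-\tS}\le C\sqrt\gamma$ always. Lemma~\ref{lem:pilot} and $\Prob(\mathcal E^c)=o(n^{-2})$ therefore give $\E\nop{\hS-\Sigma}^4\le C\gamma^2$. The same bound holds for $Z$ by \eqref{eq:cov}. So $\nF{\hS-\Sigma-Z}^2/(\gamma p)$ is uniformly integrable, which completes (i).

\medskip\noindent\emph{(ii).}
By Lemma~\ref{lem:reg}(i), $\Var\|A_kr\|^2=o(p^2)$. Hence
\[
n\,\E\nF{A_1ZA_2^\top}^2=\E\|A_1r\|^2\|A_2r\|^2-\nF{A_1\Gamma A_2^\top}^2=\tau_1\tau_2+o(p^2).
\]
By Lemma~\ref{lem:reg}(ii), $\tau_1$ and $\tau_2$ vary by $o(p)$ over $\mathcal N_\rho$. Together with (i), this proves the upper bound.

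For the lower bound, let $\Sigma'=\Sigma+\Theta$, where $\Theta$ is symmetric with zero diagonal and has density proportional to
\begin{equation}\label{eq:prior}
(1-\nop\Theta/\rho)_+^2\prod_{j<k}\phi(10\sqrt p\,\Theta_{jk}/\rho).
\end{equation}
Under the Gaussian factor alone, $\nop\Theta\le\rho/2$ with probability tending to one. The first factor is the square of a $(2/\rho)$-Lipschitz function of each entry. Hence the prior has Fisher information at most $Cp/\rho^2=o(n)$ in each coordinate.

Let $S$ be the Frobenius gradient in $\Theta$ of the joint log-density of $\Theta$ and the data. It is the prior score plus the off-diagonal part of $\sum_iU_i'$, where primes refer to $\Sigma'$. Let $E$ run over the standard orthonormal basis of the symmetric matrices with zero diagonal. For any estimator with finite maximal risk, integration by parts gives
\begin{equation}\label{eq:parts}
\E\bigl\langle A_1(\check\Sigma-\Sigma')A_2^\top,\,A_1\Gamma S\Gamma A_2^\top\bigr\rangle
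=\sum_E\bigl\langle A_1EA_2^\top,\,A_1\Gamma E\Gamma A_2^\top\bigr\rangle=\tfrac12\tau_1\tau_2+O(p).
\end{equation}

By \eqref{eq:score}, the off-diagonal part of $U'$ differs from $\frac12\Omega'm'm'^\top\Omega'$ by a matrix of mean square $O(p)$. Also, by Lemma~\ref{lem:reg}, $\|A_k\Gamma\Omega'm'\|^2$ has mean $\tr(A_k\Gamma\Gamma'^{-1}\Gamma A_k^\top)=\tau_k+o(p)$ and variance $o(p^2)$. The prior score and the $n$ scores are uncorrelated, so
\[
\E\nF{A_1\Gamma S\Gamma A_2^\top}^2=\tfrac n4\tau_1\tau_2+o(np^2).
\]
The Cauchy--Schwarz inequality in \eqref{eq:parts} shows that the Bayes risk is at least $(1+o(1))\tau_1\tau_2/n$.

\medskip\noindent\emph{(iii).}
Let $\Lambda_t$ be the density of a standard bivariate normal law with correlation $t$, relative to the case $t=0$. Let $\mathcal P$ be conditional expectation given $(x_j,x_k)$ under $t=0$. By Jensen's inequality, the information about $t$ in this pair satisfies
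\[
i_{jk}(t)=\E_0\frac{(\mathcal P\dot\Lambda_t)^2}{\mathcal P\Lambda_t}\le\E_0\bigl[(\mathcal P\dot\Lambda_t)^2\,\mathcal P(\Lambda_t^{-1})\bigr].
\]
For small $t$, $\dot\Lambda_t=y_jy_k+O(t)$ and $\Lambda_t^{-1}=1+O(t)$ in $L^4$. For all $t$, $i_{jk}(t)$ is at most the Gaussian information. Hence $i_{jk}(t)\le\theta_j\theta_k+C|t|$ for $|t|\le1-a$. This range contains every off-diagonal entry allowed by (A2).

Under the prior \eqref{eq:prior}, the van Trees inequality in the coordinate $(j,k)$ gives
\[
\E(\check\Sigma_{jk}-\Sigma'_{jk})^2\ge\bigl\{n(\theta_j\theta_k+C|\Sigma_{jk}|+o(1))\bigr\}^{-1}.
\]
Sum over $j\ne k$. We have $\theta_j\ge c$ by Lemma~\ref{lem:ind} in dimension one, and $\sum_{j,k}|\Sigma_{jk}|\le Cp^{3/2}$. The claim follows.
\end{proof}

\begin{remark}[Small fixed ratios]\label{rem:ratio}
The ratio $p/n$ may tend to zero arbitrarily slowly. Take $\rho=\gamma^{1/4}$. For every $\varepsilon>0$ there are therefore $\gamma_0$ and $p_0$ such that, whenever $p\ge p_0$ and $p/n\le\gamma_0$, the local minimax Frobenius risk and the risk of $\hS$ are both within a factor $1\pm\varepsilon$ of \eqref{eq:main}.
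\end{remark}

\subsection{Theorem 3: sufficiency and optimal shrinkage}

Theorem~\ref{thm:main} concerns estimation without prior information at the scale of the noise. Shrinkage uses such information. Given a prior $\pi$ on the convex set $\mathcal C(a,b)$, let $\Pi$ be the exact posterior, computed with the true margins. Define its Gaussian substitute
\[
\widehat\Pi(d\Sigma)\propto\exp\Bigl\{-\frac n4\nF{\widehat\Gamma^{-1/2}(\Sigma-\hS)\widehat\Gamma^{-1/2}}^2\Bigr\}\,\pi(d\Sigma).
\]

\begin{theorem}[Bernstein--von Mises theorem]\label{thm:bvm}
Assume (A1), (A3) and (A4). For every sequence of log-concave priors $\pi$ on $\mathcal C(a,b)$,
\[
\E\KL(\Pi\|\widehat\Pi)=o(p^2),\qquad \E\,W_2^2(\Pi,\widehat\Pi)=o(p^2/n).
\]
In particular, the Frobenius Bayes risk of the mean of $\widehat\Pi$ exceeds the minimum over all estimators by $o(p^2/n)$.
\end{theorem}

The prior may be as informative as the data. Examples are Gaussian priors around a target, Laplace priors on the entries, and spectral priors proportional to $e^{-\tr\psi(\Sigma)}$ with $\psi$ convex. Priors supported on a linear structure are also covered.

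\begin{proof}
The prior cancels in $d\Pi/d\widehat\Pi$. Using $\Omega m=\Gamma^{-1}r$ in \eqref{eq:score}, the gradient of the logarithm of this ratio at $\Sigma$ is a projection of
\[
\frac n2\Gamma^{-1}Z\Gamma^{-1}-\frac n2\widehat\Gamma^{-1}(\hS-\Sigma)\widehat\Gamma^{-1}+\frac12\sum_i\Omega(V_i-\bar V)\Omega .
\]
Suppose the data are drawn under $\Sigma$. The last sum has mean square $O(np)$. The difference of the first two terms has mean square $o(np^2)$, by Theorem~\ref{thm:main}(i), the boundedness of $\widehat\Gamma^{-1}$ and $\E\nop Z^4\le C\gamma^2$. These bounds are uniform in $\Sigma$.

The data and a draw from $\Pi$ have the same joint law as the data and the true parameter. Hence
\[
\E\int\Bigl\|\nabla\log\frac{d\Pi}{d\widehat\Pi}\Bigr\|_{\mathrm F}^2d\Pi=o(np^2).
\]
Since $\pi$ is log-concave and $\widehat\Gamma$ is bounded, $\widehat\Pi$ satisfies \eqref{eq:lsi} with $\lambda=cn$. Both bounds follow. The excess Bayes risk is the expected squared distance between the two means, which is at most $\E W_2^2(\Pi,\widehat\Pi)$.
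\end{proof}

\subsection{Deferred proofs}\label{sec:deferred}

\subsubsection{Proof of Lemma~\ref{lem:bin}}

As $J$ is even, the empirical median $q$ is one of the quantiles. On $\mathcal E$, one of $\{x_j<q\}$ and $\{x_j>q\}$ has frequency in $[\delta/2-1/(4J),1/2]$. This proves the first claim. Each retained cut has frequency and probability in $[1/(4J),1-1/(4J)]$. There $\Phi^{-1}$ is $CJ$-Lipschitz, which proves the second claim.

Let $x^\circ$ record the retained cuts and let $x^\bullet$ record all the cuts. Write $m^\circ,m^\bullet$ for the corresponding conditional means. Only $\{x_j<q_{j1}\}$ and $\{x_j\le q_{j,J-1}\}$ can be discarded, and a discarded cut has probability within $1/J$ of $0$ or $1$. So the conditional entropy $H(x^\bullet\mid x^\circ)$ is $o(p)$. This entropy is the expected divergence between the two conditional laws of $y$. By \eqref{eq:lsi}, $\E\|m^\bullet-m^\circ\|^2=o(p)$.

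A cell of $x_j^\bullet$ either is a cell of $x_j$ or has probability at most $2/J$. Apply Lemma~\ref{lem:stab}(ii) to the conditional laws given $x$ and given $x^\bullet$. Unconditionally, $u_j$ and $u_j'$ are both standard normal, and $|\Phi(u_j)-\Phi(u_j')|\le2/J$ when $j\in S$. Hence $\E[(u_j-u_j')^2;\,j\in S]\to0$ uniformly in $j$, and $\E\|m-m^\bullet\|^2=o(p)$.

Thus $\E\|m-m^\circ\|^2=o(p)$. By \eqref{eq:bessel}, $\nF{M-M^\circ}=o(\sqrt p)$. Both matrices are at least $c_0I$, so the same bound holds for $L-L^\circ$ and $\Gamma-\Gamma^\circ$. It follows that $\E\|r-r^\circ\|^2=o(p)$. Finally, $\nF{rr^\top-r^\circ r^{\circ\top}}\le\|r-r^\circ\|(\|r\|+\|r^\circ\|)$, and all moments of $\|r\|/\sqrt p$ and $\|r^\circ\|/\sqrt p$ are bounded. H\"older's inequality finishes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:pilot}}

The tetrachoric correlation is a smooth function of three frequencies: those of the two cuts and that of their intersection. Their population values lie in a fixed compact subset of its domain, because the thresholds are bounded and $|\Sigma_{jk}|\le1-a$. By Hoeffding's inequality and boundedness of the estimate, its first-order Taylor expansion has a remainder of $L^4$ norm $O(1/n)$.

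Evaluate the gradient at the same marginal probabilities but at correlation zero. The linear term is then exactly the $(j,k)$ entry of $n_0^{-1}\sum_l(s_ls_l^\top-K)=\Sigma B\Sigma$. The true gradient differs from this one by $O(|\Sigma_{jk}|)$.

So before clipping, the pilot equals $\Sigma+\Sigma B\Sigma+R$, where $R_{jk}$ has $L^4$ norm at most $C(|\Sigma_{jk}|/\sqrt n+1/n)$. This bound also holds on the diagonal. Therefore
\[
(\E\nF R^4)^{1/2}\le C(\nF\Sigma^2/n+p^2/n^2)\le C\gamma .
\]
By \eqref{eq:cov}, $\E\nop{\Sigma B\Sigma}^4\le C\gamma^2$. Clipping is thus inactive with probability tending to one, and it at most doubles the operator-norm error. \qed

\section{An Example with Default Indicators}\label{sec:example}

Consider $p/2$ firms. For each we observe a continuous signal with latent value $y_1$, and a default indicator $\mathbf 1\{y_2\le t\}$. Let $y_2=\sqrt{1-\sigma^2}\,y_1+\sigma z$, with $z\sim N(0,1)$ independent of $y_1$. At the true $\Sigma$ the firms are independent, but the analyst must estimate the whole matrix.

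Put $h=\phi^2/\{\Phi(1-\Phi)\}$. For the signal $\theta_j=1$, and for the indicator $\theta_j=h(t)$. The conditional mean $\E[z\mid x]$ is uncorrelated with $y_1$ and has variance
\[
\vartheta=\E\,h\Bigl(\frac{t-\sqrt{1-\sigma^2}\,y_1}{\sigma}\Bigr)\sim\sigma\,\phi(t)\int h\qquad(\sigma\to0).
\]
In the coordinates $(y_1,z)$, the firm's block of $\Gamma$ is $\operatorname{diag}(1,1/\vartheta)$. Its trace in the original coordinates is therefore $2-\sigma^2+\sigma^2/\vartheta$.

Fix $\sigma$ and $t$. By Theorem~\ref{thm:main}, the local maximal risk of any pairwise estimator is asymptotically at least
\[
\Bigl(\frac{1+1/h(t)}{2-\sigma^2+\sigma^2/\vartheta}\Bigr)^2
\]
times that of $\hS$. As $\sigma\to0$, this factor tends to $(1+1/h(t))^2/4$. The limit is about $1.65$ for a default probability of $50\%$ and about $56$ for a probability of $1\%$. It grows without bound as defaults become rarer.

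\section{Discussion and Conclusion}\label{sec:conclusion}

Freedom from the margins and efficiency remain compatible when the margins are arbitrary, provided the normal scores are conditioned on the whole observation. The matrix $\Gamma=\Sigma M^{-1}\Sigma$ then determines the Fisher information, the exact local minimax risk, and the Gaussian denoising problem to which Bayesian shrinkage reduces.

The results have three limits. At a fixed positive ratio $p/n$, which is the regime of \citep{ka}, we obtain only the approximation of Remark~\ref{rem:ratio} and not the exact risk. Assumption (A2) excludes pervasive factors. The results are also asymptotic, and we have not studied finite-sample performance. Two further statements seem plausible but are not proved here.

\begin{conjecture}[Operator-norm expansion]
For a suitable modification of $\hS$, the remainder in Theorem~\ref{thm:main}(i) is $o_\Prob(\sqrt{p/n})$ in operator norm.
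\end{conjecture}

\begin{conjecture}[Spiked transition]
Let $p/n\to\gamma_*\in(0,\infty)$, and let the latent covariance be $\Sigma+\theta vv^\top$, with $\Sigma$ known and $v$ uniform on the sphere. The threshold for weak recovery of $v$ is the same as for data from $N(0,\Gamma+\theta vv^\top)$.
\end{conjecture}

\end{document}
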